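# Kernel-Repellent Selection: Stein Points with Two Random Candidates Beat Monte Carlo for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel herding and Stein Points build an equally weighted sample one point at a time by minimizing a kernel discrepancy. They often outperform Monte Carlo, but their general guarantees in infinite-dimensional spaces stop at the rate $n^{-1/2}$. When each point is the best of a fixed number $m$ of random candidates, the published bound does not even tend to zero. We prove that any fixed $m\ge2$ independent candidates from the target give mean-square discrepancy $o(1/n)$, for every target and every kernel with integrable diagonal. The proof views selection as a bounded tilt of the target by a running sum of zero-mean features, and combines the concavity of the tilt's potential with an ergodic compactness argument. The result covers exponential tilts of any positive strength and suitable biased or adaptive proposals. A version in probability covers Markov chain searches of logarithmic length. The conclusion is sharp: for the greedy rule, no decay condition on the kernel's eigenvalues gives a rate beyond $o(1/n)$.

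## 1. Introduction

Many tasks in Bayesian inference and machine learning require summarizing a distribution $\pi$ by $n$ equally weighted points. Quality is commonly measured by the worst integration error over the unit ball of a reproducing kernel Hilbert space (RKHS). Independent sampling gives an error of order $n^{-1/2}$. Kernel herding (Chen et al., 2010) tries to do better by choosing each point to offset the error of its predecessors. Stein Points (Chen et al., 2018) do the same with a Stein kernel, so that only the score of $\pi$ is needed.

The observed advantage has been hard to prove. The $O(1/n)$ analysis of herding needs an interior-point condition that fails in infinite dimensions (Bach et al., 2012). Chen et al. (2018) prove the rate $O(\sqrt{\log n/n})$ and point out the gap with their experiments. Rouault et al. (2024) describe an $o(n^{-1/2})$ rate in infinite dimensions as open.

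Random search, which replaces global minimization in practice, widens the gap. With $m$ independent candidates per point, Chen et al. (2019, Theorem 1) bound the mean-square discrepancy by $O(\log(n\wedge m)/(n\wedge m))$. Their bound needs $m\to\infty$ for consistency, and about $n^2$ candidates in total to approach the Monte Carlo rate. Their experiments use chains of length 5 to 20.

Other constructions do achieve faster rates. Kernel thinning attains nearly $1/n$ for suitable smooth kernels, starting from about $n^2$ input points (Dwivedi and Mackey, 2024; Li et al., 2024). Reweighting methods give up equal weights (Oates et al., 2017; Hayakawa, 2026). Choosing between two random options is known to reduce box discrepancy (Dwivedi et al., 2019) and finite-dimensional vector sums (Aru et al., 2018; Bansal et al., 2021). None of these results covers the greedy rule for a general kernel.

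Our starting point is Score-Repellent Monte Carlo (Hu et al., 2026). That sampler stores a running average of the score, which has mean zero under $\pi$, and tilts the target exponentially against it. Convexity of the log-normalizer makes the feedback stabilizing. Its errors remain of order $n^{-1/2}$, with a reduced constant for the score.

This suggests the following question:

*Does sequential discrepancy minimization, with a fixed number of random candidates per point, beat the Monte Carlo rate in an arbitrary RKHS?*

We answer it by reading best-of-$m$ selection as a tilt of the same kind. The score becomes a kernel feature, and the log-normalizer becomes an $m$-sample potential. Because $m$ is finite, the tilted density is bounded, which lets us study the history in $L^1(\pi)$.

Our contributions are as follows:

- We prove mean-square discrepancy $o(1/n)$ for every fixed $m\ge2$ (Theorem 3.2). No smoothness, boundedness, symmetry or eigenvalue decay is assumed.
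- We show that no rate can be added for the greedy rule, however fast the eigenvalues decay (Proposition 3.3).
- We extend the result to biased and adaptive proposals (Proposition 3.4) and to Markov chain searches with $O(n\log n)$ total steps (Corollary 3.5). We also show that Metropolis searches of fixed length can fail (Proposition 3.6).

These results concern random search. We make no claim about exact global minimization.

## 2. Kernel-Repellent Selection

Let $k$ be a positive semidefinite kernel on $\mathcal X$ with RKHS $\mathcal H$. Write
$$\phi(x)=k(x,\cdot),\qquad \kappa(x)=k(x,x),$$
and suppose that $\int\phi\,d\pi=0$. Centering an integrable kernel gives this property. So does the Stein kernel built from a base kernel $\psi$ and the score $s=\nabla\log\pi$:
$$
k(x,y)=\nabla_x\!\cdot\!\nabla_y\psi+s(x)^\top\nabla_y\psi+s(y)^\top\nabla_x\psi+s(x)^\top s(y)\,\psi. \tag{1}
$$

The history and the discrepancy are
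$$
\theta_n=\sum_{i=1}^n\phi(x_i),\qquad
\Delta_n=\frac{\|\theta_n\|_{\mathcal H}}{n}
=\sup_{\|f\|_{\mathcal H}\le1}\Big|\frac1n\sum_{i=1}^nf(x_i)-\pi(f)\Big|.
$$
Thus $\Delta_n$ is the maximum mean discrepancy, or the kernel Stein discrepancy in case (1). The history is itself a function, $\theta_n(y)=\sum_i k(x_i,y)$. Algorithm 1 favors candidates at which this function is small.

**Algorithm 1 (Kernel-repellent selection).** Fix a batch size $m$, a strength $\alpha\in(0,\infty]$ and an offset $b\in\{0,\tfrac12\}$. Set $\theta_0=0$. For $t=0,1,\dots$:

1. Draw candidates $Y^1,\dots,Y^m$.
2. Compute the energies $e_l=\theta_t(Y^l)+b\,\kappa(Y^l)$.
3. Set $x_{t+1}=Y^l$ with probability proportional to $\exp(-\alpha e_l)$. If $\alpha=\infty$, take any minimizer of $e_l$.
4. Set $\theta_{t+1}=\theta_t+\phi(x_{t+1})$.

**Stein Points and herding.** We have
$$
\|\theta_t+\phi(y)\|_{\mathcal H}^2-\|\theta_t\|_{\mathcal H}^2=2\theta_t(y)+\kappa(y). \tag{2}
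$$
Hence $\alpha=\infty$, $b=\frac12$ is exactly the greedy rule of Chen et al. (2018, 2019). The choice $\alpha=\infty$, $b=0$ is herding over the candidates. Producing $n$ points takes $mn$ score evaluations, apart from the cost of generating candidates.

**Exponential tilts.** Take $\alpha<\infty$, $b=0$ and independent candidates from $\pi$. Step 3 is then importance resampling for the density proportional to $\pi e^{-\alpha\theta_t}$. For $k(x,y)=s(x)^\top s(y)$, this is the surrogate of Hu et al. (2026), with a running sum in place of their running average.

## 3. Theoretical Analysis

Let $\mathcal F_t$ be the history through step $t$, and write $\|\cdot\|_1$ for the norm of $L^1(\pi)$.

**Assumption 1 (Kernel).** The space $\mathcal X$ is standard Borel, $k$ is measurable, and $\mathcal H$ is separable. Moreover, $\bar\kappa=\int\kappa\,d\pi<\infty$ and $\int\phi\,d\pi=0$.

**Assumption 2 (Candidates).** Let $\nu$ be a probability measure on $\mathcal X^m$ whose marginals all equal $\pi$. Given $\mathcal F_t$, the next batch has a density $\varrho_t$ with respect to $\nu$. This density belongs to a fixed norm-compact set $\mathcal Q\subset L^\infty(\nu)$ of probability densities. There is $c>0$ such that
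$$
\int\min_l g(y^l)\,\varrho\,d\nu\le-c\|g\|_1
\qquad\text{for all }g\in\mathcal H,\ \varrho\in\mathcal Q. \tag{3}
$$

The moment condition in Assumption 1 is the one that Monte Carlo itself needs, since independent sampling gives $\mathbb E\Delta_n^2=\bar\kappa/n$. The assumption holds for (1) with an inverse multiquadric or Gaussian base kernel, whenever $\pi$ has a positive $C^1$ density on $\mathbb R^d$ and a square-integrable score (Gorham and Mackey, 2017).

Independent candidates from $\pi$ satisfy Assumption 2 for every $m\ge2$, with $\nu=\pi^{\otimes m}$, $\mathcal Q=\{1\}$ and $c=\frac12$. Indeed, every $g\in\mathcal H$ has mean zero, so Jensen's inequality gives
$$
\mathbb E\min\{g(Y^1),g(Y^2)\}=-\tfrac12\mathbb E|g(Y^1)-g(Y^2)|\le-\tfrac12\|g\|_1. \tag{4}
$$

We now define the counterpart of the log-normalizer. For $e\in\mathbb R^m$, let
$$
\ell_\alpha(e)=-\frac1\alpha\log\Big(\frac1m\sum_l \exp(-\alpha e_l)\Big),\qquad \ell_\infty(e)=\min_l e_l.
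$$
For $g\in L^1(\pi)$, let
$$
\Psi_\varrho(g)=\int\ell_\alpha\Big(\big(g(y^l)+b\kappa(y^l)\big)_{l\le m}\Big)\,\varrho\,d\nu .
$$
Finally, set
$$
\Lambda=m\sup_{\varrho\in\mathcal Q}\|\varrho\|_\infty,\qquad
C_0=\Lambda\bar\kappa+\frac{\log m}{\alpha},\qquad
B=\frac{2C_0+\Lambda\bar\kappa}{2c}.
$$

**Lemma 3.1 (Selection is a bounded tilt).** Under Assumptions 1 and 2:

1. Given $\mathcal F_t$, the point $x_{t+1}$ has a density $p_t\le\Lambda$ with respect to $\pi$.
2. Each $\Psi_\varrho$ is $\Lambda$-Lipschitz on $L^1(\pi)$, and $\Psi_\varrho(0)\ge0$.
3. For all $h\in L^1(\pi)$, $\ \Psi_{\varrho_t}(\theta_t+h)\le\Psi_{\varrho_t}(\theta_t)+\int h\,p_t\,d\pi$.
4. For all $g\in\mathcal H$, $\ \Psi_\varrho(g)\le C_0-c\|g\|_1$.

**Theorem 3.2 (Faster than Monte Carlo).** Under Assumptions 1 and 2, for every $\alpha\in(0,\infty]$ and $b\in\{0,\frac12\}$,
$$
n\,\mathbb E\Delta_n^2\longrightarrow0. \tag{5}
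$$
More generally, $\mathbb E\|\theta_n\|_{\mathcal H}^2=o(n)$ from any deterministic $\theta_0\in\mathcal H$. In addition,
$$
\frac1n\sum_{t<n}\mathbb E\|\theta_t\|_1\le B+\frac{\|\theta_0\|_{\mathcal H}^2}{2cn}. \tag{6}
$$

By (5), selecting $n$ of $2n$ independent draws is asymptotically more accurate, by an unbounded factor, than averaging all $2n$.

Bound (6) gives a faster rate for smoother integrands. Let $f=\int h(y)k(y,\cdot)\,\pi(dy)$ with $\|h\|_\infty\le1$. Then
$$\sum_{i\le t}f(x_i)=\int h\,\theta_t\,d\pi .$$
So $t$ times the expected worst-case error over this class is at most $B$, on average over $t$.

The proof is in Appendix A. An energy estimate gives (6). This does not yet imply (5), because a function can be bounded in $L^1(\pi)$ and very large in $\mathcal H$. The main step is to show that the *increments* of the history stay near a finite subset of $L^1(\pi)$, uniformly in the time lag. Concavity then lets us compare the history, however large, with one of finitely many fixed functions.

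The next result explains why (5) carries no explicit rate.

**Proposition 3.3 (Sharpness).** Let $\delta_n\to0$ and $(\beta_j)$ be positive sequences. There are a target and a bounded kernel satisfying Assumption 1 such that:

- the eigenvalues of the kernel's integral operator satisfy $\lambda_j\le\beta_j$ for all $j$;
- for every $m\ge2$, the greedy rule with independent candidates from $\pi$ has $\sup_n n\,\mathbb E\Delta_n^2/\delta_n=\infty$.

**Biased and adaptive proposals.** The candidates need not be drawn from $\pi$.

**Proposition 3.4.** Suppose that each candidate, given $\mathcal F_t$ and the earlier candidates in its batch, has a $\pi$-density with values in $[\delta,W]$, where $\delta>0$. Suppose also that the joint densities lie in a norm-compact subset of $L^\infty(\pi^{\otimes m})$. Then Assumption 2 holds with $c=\frac12$ whenever $m\ge\max\{4,2W^2/\delta\}$.

This covers any fixed proposal whose density ratio to $\pi$ is bounded above and away from zero. On a compact metric space, it also covers the next $m$ states of any Markov kernel with a continuous positive transition density with respect to $\pi$. The chain may start at any history-dependent point, and it need not preserve $\pi$.

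**Metropolis searches.** A Markov kernel $P$ with invariant law $\pi$ is *$V$-uniformly ergodic* if, for some $\pi$-integrable $V\ge1$, $R<\infty$ and $\rho\in(0,1)$,
$$
\sup_{|f|\le V}|P^rf(y)-\pi(f)|\le RV(y)\rho^r\qquad\text{for all }y,r.
$$
This is the mixing condition that Chen et al. (2019) use for the Metropolis-adjusted Langevin algorithm on $\mathbb R^d$.

**Corollary 3.5.** Suppose that Assumption 1 holds and $P$ is $V$-uniformly ergodic. Fix $m\ge2$ and $x_0\in\mathcal X$, and put
$$r_t=\lceil3\log(t+2)/\log(1/\rho)\rceil .$$
At step $t$, start $P$ from any of $x_0,\dots,x_t$, chosen by any rule. Use its states at times $r_t,2r_t,\dots,mr_t$ as the candidates. Then $\sqrt n\,\Delta_n\to0$ in probability, and the first $n$ points cost $O(n\log n)$ transitions.

Some condition on the search is necessary.

**Proposition 3.6.** Let $\pi=\frac12\mathcal N(-3,1)+\frac12\mathcal N(3,1)$, and use (1) with $\psi(x,y)=(1+(x-y)^2)^{-1/2}$. For every $m$, there is a random-walk Metropolis kernel with the following property. Start from $x_1=0$, and let each batch be a path of $m$ states whose first state is a previously selected point. Then the greedy rule has $\Delta_n=1$ for all $n$.

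**Remark 3.7 (Vector balancing).** Theorem 3.2 also applies to batches $(v,-v)$ with the linear kernel, where (3) holds with $c=1$. Thus greedy signs for any i.i.d. square-integrable sequence in a separable Hilbert space give a signed sum of mean-square norm $o(n)$.

## 4. Concluding Remarks and Future Works

Two random candidates per point make greedy discrepancy minimization asymptotically better than Monte Carlo, whenever Monte Carlo has finite mean-square error. The finite search is essential to our proof, since it bounds the density of the selected point.

Two questions remain. Explicit rates for particular kernels must use more than eigenvalues, by Proposition 3.3. We also do not know whether (5) holds when the batches are consecutive fixed-length blocks of one uninterrupted Metropolis chain.

## References

- Aru, J., Narayanan, B., Scott, A., and Venkatesan, R. (2018). Balancing sums of random vectors. *Discrete Analysis*.
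- Bach, F., Lacoste-Julien, S., and Obozinski, G. (2012). On the equivalence between herding and conditional gradient algorithms. *ICML*.
- Bansal, N., Jiang, H., Meka, R., Singla, S., and Sinha, M. (2021). Online discrepancy minimization for stochastic arrivals. *SODA*.
- Chen, W. Y., Mackey, L., Gorham, J., Briol, F.-X., and Oates, C. J. (2018). Stein points. *ICML*.
- Chen, W. Y., Barp, A., Briol, F.-X., Gorham, J., Girolami, M., Mackey, L., and Oates, C. J. (2019). Stein point Markov chain Monte Carlo. *ICML*.
- Chen, Y., Welling, M., and Smola, A. (2010). Super-samples from kernel herding. *UAI*.
- Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*.
- Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *JMLR*.
- Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.
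- Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
- Hu, J., Chen, L., Kim, G., Choi, J., Han, B., and Eun, D. Y. (2026). Score-Repellent Monte Carlo. arXiv:2604.22948.
- Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae*.
- Li, L., Dwivedi, R., and Mackey, L. (2024). Debiased distribution compression. *ICML*.
- Lin, M. and Sine, R. (1983). Ergodic theory and the functional equation $(I-T)x=y$. *Journal of Operator Theory*.
- Oates, C. J., Girolami, M., and Chopin, N. (2017). Control functionals for Monte Carlo integration. *JRSS B*.
- Rouault, M., Bardenet, R., and Maïda, M. (2024). Monte Carlo with kernel-based Gibbs measures: Guarantees for probabilistic herding. arXiv:2402.11736.

## A. Technical Details and Proofs for Section 3

Sections A.1–A.6 prove Theorem 3.2, and the remaining sections prove the other statements. Unsubscripted norms and inner products are those of $\mathcal H$. We use $\|g\|_1\le\sqrt{\bar\kappa}\,\|g\|$ without comment, and write
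$$
\xi_{s,j}=\theta_{s+j}-\theta_s,\qquad
d(g,\mathcal K)=\min_{\zeta\in\mathcal K}\|g-\zeta\|_1 .
$$

### A.1 Proof of Lemma 3.1

The selected point is one of the candidates, so
$$
\mathbb P(x_{t+1}\in A\mid\mathcal F_t)\le\sum_l\mathbb P(Y^l\in A\mid\mathcal F_t)\le\Lambda\pi(A).
$$
This proves item 1.

The function $\ell_\alpha$ is nondecreasing in each coordinate, vanishes at zero, and is $1$-Lipschitz in the maximum norm. Bounding the maximum by a sum gives item 2.

The function $\ell_\alpha$ is also concave. The vector $(q_l)$ of selection probabilities is a supergradient at the energy vector $e$, including when $\alpha=\infty$. Therefore
$$\ell_\alpha(e+u)\le\ell_\alpha(e)+\sum_lq_lu_l .$$
Taking $u_l=h(y^l)$ and integrating proves item 3.

Finally,
$$
\ell_\alpha\big((g(y^l)+b\kappa(y^l))_l\big)\le\min_lg(y^l)+\sum_l\kappa(y^l)+\frac{\log m}{\alpha}.
$$
Integrating and applying (3) proves item 4. ∎

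### A.2 The Energy Estimate

Apply Lemma 3.1(3) with $h=-\theta_t$, followed by items 2 and 4:
$$
\int\theta_t\,p_t\,d\pi\le\Psi_{\varrho_t}(\theta_t)-\Psi_{\varrho_t}(0)\le C_0-c\|\theta_t\|_1.
$$
Also $\int\kappa\,p_t\,d\pi\le\Lambda\bar\kappa$. Taking expectations in (2) and summing gives
$$
\mathbb E\|\theta_n\|^2+2c\sum_{t<n}\mathbb E\|\theta_t\|_1\le\|\theta_0\|^2+2cBn. \tag{7}
$$
This proves (6). It also shows that
$$a:=\limsup_n\mathbb E\|\theta_n\|^2/n$$
is finite. We must prove that $a=0$.

### A.3 Increments Stay Near a Finite Set

For random variables $F_s$, write
$$\overline{\mathbb E}_nF_s=\frac1n\sum_{s<n}\mathbb EF_s .$$
This is the expectation with $s$ drawn uniformly and independently, so Hölder's inequality applies to it.

**A stationary limit.** Begin with a subsequence along which $\mathbb E\|\theta_n\|^2/n\to a$. By Lemma 3.1(1), the law of $(x_{s+1},\dots,x_{s+j})$ under $\overline{\mathbb E}_n$ has density at most $\Lambda^j$ with respect to $\pi^{\otimes j}$. Weak-* compactness and a diagonal argument give a further subsequence $(n_i)$ along which these densities converge for every $j$.

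Dropping the last coordinate of the $j$-th averaged law gives the $(j-1)$-th. Dropping the first coordinate does so up to $O(1/n)$ in total variation. The limits are therefore consistent and shift-invariant. By Kolmogorov's extension theorem, they define a stationary sequence $(x_t^*)_{t\ge1}$ with law $\mathbb P^*$ on $\Omega=\mathcal X^{\mathbb N}$. It satisfies
$$
\overline{\mathbb E}_{n_i}F(x_{s+1},\dots,x_{s+j})\longrightarrow\mathbb E^*F(x_1^*,\dots,x_j^*)
\quad\text{for all }F\in L^1(\pi^{\otimes j}). \tag{8}
$$

Put $\xi_j^*=\sum_{t\le j}\phi(x_t^*)$. Since $\bar\kappa<\infty$, (8) applies to $\|\xi_{s,j}\|^2$, $\|\xi_{s,j}\|_1$ and $d(\xi_{s,j},\mathcal K)$. The triangle inequality and (6) give
$$
\mathbb E^*\|\xi_j^*\|_1\le2B\qquad\text{for every }j. \tag{9}
$$

**Lemma A.1.** For every $\varepsilon>0$, there is a finite set $\mathcal K\subset\mathcal H$ such that
$$\sup_{j\ge0}\ \mathbb E^*d(\xi_j^*,\mathcal K)\le\varepsilon .$$

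*Proof.* **Step 1: a coboundary representation.** On $(\Omega\times\mathcal X,\mathbb P^*\otimes\pi)$, let $T$ shift the sequence and leave $y\in\mathcal X$ fixed. The map $T$ preserves the measure. With $f(\omega,y)=k(x_1^*,y)$, we have
$$\xi_j^*=\sum_{t<j}f\circ T^t .$$
By (9), these sums are bounded in $L^1(\mathbb P^*\otimes\pi)$.

It is a classical fact that $f$ is then of the form $\gamma-\gamma\circ T$ with $\gamma$ integrable (see Lin and Sine, 1983). We recall a proof. It uses the theorem of Komlós (1967): every $L^1$-bounded sequence on a probability space has a subsequence whose arithmetic means converge almost everywhere to an integrable function.

The functions $\gamma_J=J^{-1}\sum_{j=1}^J\xi_j^*$ are bounded in $L^1$, and
$$
\gamma_J-\gamma_J\circ T=f-\frac{\xi_J^*\circ T}{J}\longrightarrow f\quad\text{in }L^1 .
$$
Let $\gamma$ be the limit that Komlós's theorem provides for $(\gamma_J)$. Composition with $T$ preserves almost-everywhere convergence, so $f=\gamma-\gamma\circ T$. Summing gives
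$$
\xi_j^*=\gamma-\gamma\circ T^j\qquad\text{for all }j.
$$

**Step 2: finite approximation.** Approximate $\gamma$ within $\varepsilon/5$ in $L^1(\mathbb P^*\otimes\pi)$ by
$$\sum_r\mathbf 1_{E_r}(\omega)\,g_r(y),$$
where $(E_r)$ is a finite partition of $\Omega$ and $g_r\in L^1(\pi)$. Let $\mathcal K_0=\{g_r-g_{r'}\}_{r,r'}$. Since $T$ preserves the measure,
$$\mathbb E^*d(\xi_j^*,\mathcal K_0)\le2\varepsilon/5\qquad\text{for every }j.$$

For each $\zeta_0\in\mathcal K_0$, choose $\zeta\in\mathcal H$ with
$$\|\zeta-\zeta_0\|_1\le\inf_{g\in\mathcal H}\|g-\zeta_0\|_1+\varepsilon/5,$$
and let $\mathcal K$ collect these choices. Every $g\in\mathcal H$ then satisfies $d(g,\mathcal K)\le2d(g,\mathcal K_0)+\varepsilon/5$. Apply this to $g=\xi_j^*$. ∎

### A.4 Increments Grow Slower Than a Random Walk

**Lemma A.2.** Let $v_L=\mathbb E^*\|\xi_L^*\|^2$. Then $v_L/L\to0$.

*Proof.* Fix $\varepsilon>0$ and take $\mathcal K$ from Lemma A.1. Constants $C$ may depend on $\varepsilon$, but not on $L$, $s$ or $n$.

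**Step 1: the predictable part.** Abbreviate $\xi=\xi_{s,L}$, and let
$$
M=\sum_{t=s}^{s+L-1}\Big(\phi(x_{t+1})-\int\phi\,p_t\,d\pi\Big).
$$
This is a sum of martingale differences, so $\mathbb E\|M\|^2\le L\Lambda\bar\kappa$. Pathwise, for every $g\in\mathcal H$,
$$
|\langle g,\xi-M\rangle|=\Big|\sum_{t=s}^{s+L-1}\int g\,p_t\,d\pi\Big|\le L\Lambda\|g\|_1 .
$$
Let $\zeta\in\mathcal K$ be nearest to $\xi$ in $L^1(\pi)$. Then
$$
\begin{aligned}
\|\xi\|^2&=\langle\xi-\zeta,\xi-M\rangle+\langle\zeta,\xi-M\rangle+\langle\xi,M\rangle\\
&\le L\Lambda\,d(\xi,\mathcal K)+C(\|\xi\|+\|M\|)+\langle\xi,M\rangle .
\end{aligned}\tag{10}
$$

**Step 2: approximating the feature.** Consider the subspace
$$\mathcal H_1=\Big\{\int h\,\phi\,d\pi:\ h\in L^\infty(\pi)\Big\}.$$
Any $g\in\mathcal H_1^\perp$ satisfies $\int hg\,d\pi=0$ for all bounded $h$, and hence vanishes $\pi$-almost everywhere. Applying this to a countable orthonormal basis of $\mathcal H_1^\perp$ shows that $\phi(x)\in\overline{\mathcal H_1}$ almost everywhere.

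There is therefore a measurable $\phi'$, taking finitely many values in $\mathcal H_1$, such that
$$\int\|\phi-\phi'\|^2\,d\pi\le\varepsilon^2 .$$
Let $\Pi$ be the orthogonal projection onto the span of these values. This span has a finite orthonormal basis in $\mathcal H_1$, so
$$
\|\Pi g\|\le C\|g\|_1\qquad\text{for all }g\in\mathcal H. \tag{11}
$$

**Step 3: the martingale part.** Split $M=M'+M''$ according to $\phi=\phi'+(\phi-\phi')$. Orthogonality of martingale differences gives $\mathbb E\|M''\|^2\le L\Lambda\varepsilon^2$. The martingale $M'$ has bounded increments in the finite-dimensional range of $\Pi$. Azuma's inequality, applied to each coordinate, gives $\mathbb E\|M'\|^4\le CL^2$.

By (11) and $\|\Pi\xi\|\le\|\xi\|$,
$$
|\langle\xi,M\rangle|\le\|\xi\|\,\|M''\|+C\|\xi\|_1^{1/2}\,\|\xi\|^{1/2}\,\|M'\|.
$$
Substitute this into (10) and apply $\overline{\mathbb E}_{n_i}$. Use Cauchy–Schwarz on the first product and Hölder's inequality with exponents $(2,4,4)$ on the second. Letting $i\to\infty$ and using (8) and (9), we obtain
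$$
v_L\le L\Lambda\varepsilon+C(\sqrt{v_L}+\sqrt L)+\varepsilon\sqrt{L\Lambda v_L}+Cv_L^{1/4}\sqrt L .
$$

Put $w_L=v_L/L$. Then
$$
w_L\le\Lambda\varepsilon+\varepsilon\sqrt{\Lambda w_L}+CL^{-1/2}(1+\sqrt{w_L})+CL^{-1/4}w_L^{1/4}.
$$
Hence $(w_L)$ is bounded, and $w=\limsup_Lw_L$ satisfies $w\le\Lambda\varepsilon+\varepsilon\sqrt{\Lambda w}$. Since $w$ does not depend on $\varepsilon$, it is zero. ∎

### A.5 A Finite Set of Comparators

Lemma A.2 controls the squared increment over a window. We still need to control its inner product with the accumulated history. The following lemma lets us replace that history by a function of bounded norm.

**Lemma A.3.** For every finite $\mathcal K\subset\mathcal H$ and $\varepsilon>0$, there are a finite set $\Theta\subset\mathcal H$ and a measurable map $\tau:\mathcal H\to\Theta$ such that
$$
\Psi_\varrho(g+\zeta)\le\Psi_\varrho(\tau(g)+\zeta)+\varepsilon
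\qquad\text{for all }g\in\mathcal H,\ \zeta\in\mathcal K,\ \varrho\in\mathcal Q. \tag{12}
$$

*Proof.* Put $r=\max_{\zeta\in\mathcal K}\|\zeta\|_1$ and $r'=r+(C_0+\Lambda r)/c$.

If $\|g\|_1>r'$, Lemma 3.1 gives
$$
\Psi_\varrho(g+\zeta)\le C_0-c(r'-r)=-\Lambda r\le\Psi_\varrho(\zeta).
$$
So the comparator $0$ works for these $g$.

For $\|g\|_1\le r'$, consider the functions
$$F_g(\varrho,\zeta)=\Psi_\varrho(g+\zeta)$$
on the compact space $\mathcal Q\times\mathcal K$. Since $|\ell_\alpha(e)|\le\sum_l|e_l|$, they are uniformly bounded and satisfy
$$
|F_g(\varrho,\zeta)-F_g(\varrho',\zeta)|\le m(r'+r+\bar\kappa)\|\varrho-\varrho'\|_\infty .
$$
By the Arzelà–Ascoli theorem, this family contains a finite $\varepsilon$-net $F_{g_1},\dots,F_{g_N}$ for the uniform norm.

Take $\Theta=\{0,g_1,\dots,g_N\}$, and let $\tau(g)$ be its first element that satisfies (12). For each element of $\Theta$, the set of $g$ satisfying (12) is closed. Hence $\tau$ is measurable. ∎

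### A.6 Proof of Theorem 3.2

Fix $\varepsilon>0$. Take $\mathcal K$ from Lemma A.1, and then $\Theta$ and $\tau$ from Lemma A.3. Put $C_\Theta=\max_{g\in\Theta}\|g\|$. None of these depends on the window length $L$ used below.

**Step 1: comparison at one step.** Fix $s$, and let $g=\tau(\theta_s)$, which is $\mathcal F_s$-measurable. For $t=s+j$, apply Lemma 3.1(3) with $h=g-\theta_s$:
$$
\int(\theta_s-g)\,p_t\,d\pi\le\Psi_{\varrho_t}(\theta_s+\xi_{s,j})-\Psi_{\varrho_t}(g+\xi_{s,j}).
$$
Replace $\xi_{s,j}$ in both terms by its nearest point in $\mathcal K$. Lemma 3.1(2) and (12) give
$$
\int(\theta_s-g)\,p_t\,d\pi\le\varepsilon+2\Lambda\,d(\xi_{s,j},\mathcal K).
$$
The left side equals $\mathbb E[\langle\theta_s-g,\phi(x_{t+1})\rangle\mid\mathcal F_t]$. Summing over $j<L$ yields
$$
\mathbb E\langle\theta_s,\xi_{s,L}\rangle\le L\varepsilon+2\Lambda\sum_{j<L}\mathbb E\,d(\xi_{s,j},\mathcal K)+C_\Theta\,\mathbb E\|\xi_{s,L}\|. \tag{13}
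$$

**Step 2: averaging over windows.** Write $u_t=\mathbb E\|\theta_t\|^2$. Then
$$
u_{s+L}-u_s=2\,\mathbb E\langle\theta_s,\xi_{s,L}\rangle+\mathbb E\|\xi_{s,L}\|^2. \tag{14}
$$
The average of the left side over $s<n$ is $n^{-1}\sum_{j<L}(u_{n+j}-u_j)$. We have $|\sqrt{u_{n+j}}-\sqrt{u_n}|\le j\sqrt{\Lambda\bar\kappa}$, and $u_n=O(n)$ by (7). This average therefore tends to $La$ along $(n_i)$.

Average (14), substitute (13), and pass to the limit using (8) and Lemma A.1:
$$
La\le2L\varepsilon(1+2\Lambda)+2C_\Theta\sqrt{v_L}+v_L.
$$
Divide by $L$ and let $L\to\infty$. Lemma A.2 gives $a\le2\varepsilon(1+2\Lambda)$. Since $\varepsilon$ is arbitrary, $a=0$. ∎

### A.7 Proof of Proposition 3.3

**Construction.** Choose $w_i>0$ with $\sum_{i\ge1}w_i\le1/10$, decreasing so fast that
$$2\sum_{j>i}w_j\le\min\{\beta_{2i+1},\beta_{2i+2}\}\qquad\text{for all }i\ge0 .$$
Since $\delta_t\to0$, we can choose integers $N_i\ge1$ with
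$$
\frac1{N_i}\max_{t\le N_i}t\delta_t\le\frac{w_i^2}{i}. \tag{15}
$$
Put $\epsilon_i=N_i^{-1/2}$.

The state space consists of a point $o$ and the pairs $(i,\sigma)$ with $\sigma=\pm1$. Give each pair mass $w_i/2$, and give $o$ the remaining mass. Using orthonormal vectors $z_i,z_i'$, define the features
$$
\phi(o)=-\sum_j\epsilon_jw_jz_j',\qquad
\phi(i,\sigma)=\phi(o)+\sigma z_i+\epsilon_iz_i',
$$
and let $k$ be their inner product.

The features are bounded and have mean zero. Their variance in the span of $z_j,z_j'$ is at most $2w_j$. By the min–max principle,
$$\lambda_{2i+2}\le\lambda_{2i+1}\le2\sum_{j>i}w_j,$$
which gives the required eigenvalue bounds.

**Pair $i$ is selected too rarely.** Fix $i$, and put
$$N=N_i,\qquad \eta=\frac1N\max_{t\le N}\mathbb E\|\theta_t\|^2 .$$
Let $J_t=\langle\theta_t,z_i\rangle$, an integer. Direct expansion gives
$$
\|\theta_t+\phi(i,\sigma)\|^2-\|\theta_t+\phi(o)\|^2\ge1+2\sigma J_t-2\epsilon_i\|\theta_t\|.
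$$
A selection that increases $|J_t|$ has $\sigma J_t\ge0$. It therefore requires one of two events:

- $\epsilon_i\|\theta_t\|\ge\frac12$, which has probability at most $4\eta$ for $t\le N$;
- the batch meets pair $i$ and does not contain $o$, which has probability at most $mw_i10^{-(m-1)}\le w_i/5$.

Let $S$ count the selections from pair $i$ in the first $N$ steps. Each changes $|J_t|$ by one, and $J_0=0$, so at least half of them increase it. Hence
$$\mathbb ES\le N(8\eta+2w_i/5).$$
On the other hand, $\langle\theta_N,z_i'\rangle=\epsilon_i(S-Nw_i)$, which gives
$$\mathbb ES\ge N(w_i-\sqrt\eta).$$
Together these imply $3w_i/5\le8\eta+\sqrt\eta$, and so $\eta\ge w_i^2/225$.

If $\mathbb E\|\theta_t\|^2\le Ct\delta_t$ held for all $t$, then (15) would give $\eta\le Cw_i^2/i$. This is a contradiction for $i>225C$. ∎

### A.8 Proof of Proposition 3.4

Let $A$ be measurable, with $u=\pi(A)$. The conditional probability that all $m$ candidates lie in $A$ is at most
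$$\min\{Wu,\ 1-\delta(1-u)\}^m .$$
We claim that this is at most $u^2$. If $u\le W^{-2}$, then $Wu\le\sqrt u$, and $m\ge4$ suffices. Otherwise,
$$
(1-\delta(1-u))^m\le e^{-2W^2(1-u)}\le e^{-2(1-u)/u}\le u^2 .
$$

Apply the claim to the sets $A=\{g>r\}$. It shows that $\min_lg(Y^l)$ is stochastically dominated by the minimum of $g$ at two independent draws from $\pi$. Inequality (4) now gives (3) with $c=\frac12$. Since (3) is preserved under uniform limits of densities, we may take $\mathcal Q$ to be the closure of the set of batch densities. ∎

### A.9 Proof of Corollary 3.5

Let $y_t$ be the starting point at step $t$, and put $A_t=\sum_{i=0}^t\mathbb EV(x_i)$. Then $\mathbb EV(y_t)\le A_t$. Since $\rho^{r_t}\le(t+2)^{-3}$, each candidate satisfies
$$\mathbb EV(Y^l)\le\pi(V)+R(t+2)^{-3}A_t .$$
Consequently,
$$
A_{t+1}\le\big(1+mR(t+2)^{-3}\big)A_t+m\,\pi(V),
$$
and so $A_t=O(t+1)$.

Replace the $m$ transitions $P^{r_t}$ by independent draws from $\pi$, one at a time. This shows that the conditional law of the batch is within
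$$
R(t+2)^{-3}\big(V(y_t)+(m-1)\pi(V)\big)
$$
of $\pi^{\otimes m}$ in total variation. The expectations of these bounds are $O(t^{-2})$, hence summable.

Given $\varepsilon>0$, choose $t_0$ so that their sum over $t\ge t_0$ is below $\varepsilon$. Couple the algorithm with a copy that uses independent candidates from time $t_0$ onward. The two agree forever with probability at least $1-\varepsilon$.

Conditionally on $\mathcal F_{t_0}$, Theorem 3.2 applies to the copy with initial history $\theta_{t_0}$. For the copy, $\|\theta_n\|/\sqrt n$ therefore tends to zero in probability. Since $\varepsilon$ is arbitrary, the same holds for the original algorithm. The number of transitions is $m\sum_{t<n}r_t=O(n\log n)$. ∎

### A.10 Proof of Proposition 3.6

The score is $s(y)=-y+3\tanh(3y)=8y+O(y^3)$. Formula (1) gives $\kappa(y)=1+s(y)^2$ and
$$
k(0,y)=\frac{1-2y^2}{(1+y^2)^{5/2}}+\frac{y\,s(y)}{(1+y^2)^{3/2}}=1+\tfrac72y^2+O(y^4).
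$$
Choose $r>0$ such that $k(0,y)>1$ for $0<|y|\le r$. Use Metropolis proposals with increments uniform on $[-r/m,r/m]$.

Suppose that $x_1=\dots=x_t=0$. The next batch contains $0$ and lies in $[-r,r]$. On this interval, the energy $t\,k(0,y)+\kappa(y)/2$ is uniquely minimized at $0$, so $x_{t+1}=0$. By induction, every selected point is $0$, and $\Delta_n=\sqrt{k(0,0)}=1$ for all $n$. ∎
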